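\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\T}{\mathrm{T}}
\newcommand{\vp}{\mathrm{vp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\title{A short derivation of the optimal sub-Gaussian variance proxy\\ for truncated Gaussian and exponential random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barreto, Marchal and Arbel computed the optimal sub-Gaussian variance proxy of truncated Gaussian and truncated exponential random variables, and determined when it equals the variance. This paper gives a short, self-contained proof of both theorems, including the Gaussian case with an unbounded interval. On a bounded interval, each cumulant generating function is an affine term plus a concave function of $(\theta-\theta_0)^2$, for an explicit $\theta_0$. One tangent line then gives both the variance proxy and its optimality. The concavity is read off from Euler's product for $\sinh$ in the exponential case, and one integration carries it over to the Gaussian case.
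\end{abstract}

\section{Introduction}

The sub-Gaussian property is a basic hypothesis in the theory of concentration \citep{BK80,BLM13}. The constant in its definition enters the exponent of the resulting tail bounds, so its best value is worth knowing.

\begin{definition}
Let $X$ be a real random variable whose cumulant generating function $K_X(\theta)\coloneqq\ln\E[e^{\theta X}]$ is finite on $\R$, so that $K_X'(0)=\E[X]$ and $K_X''(0)=\Var[X]$. A number $s^2\geq0$ is a \emph{variance proxy} of $X$ if
\begin{equation}\label{eq:def}
K_X(\theta)-\theta K_X'(0)\leq\frac{s^2\theta^2}{2}\qquad\text{for all }\theta\in\R.
\end{equation}
When one exists, $X$ is \emph{sub-Gaussian}, and the least one is the \textbf{optimal variance proxy} $\|X\|_\vp^2$. Letting $\theta\to0$ in \eqref{eq:def} shows that $\Var[X]\leq\|X\|_\vp^2$. If equality holds, $X$ is \emph{strictly} sub-Gaussian.
\end{definition}

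The optimal variance proxy has been determined for Bernoulli variables \citep{KS98,BK13}, beta variables \citep{MA17}, and several other bounded laws \citep{AMN20,AMA25}.
\medskip

\noindent\textbf{Truncated random variables.}
The truncation $X_\T$ of $X$ to an interval $(a,b)$ has the law of $X$ conditioned on $a<X<b$. \citet{BMA} found $\|X_\T\|_\vp^2$ in closed form for Gaussian and for exponential $X$. Their Gaussian proof depends on the sign of the third derivative of $K_{X_\T}$, which they establish through a long sequence of sign and discriminant computations. (This sign is a one-site instance of the Griffiths--Hurst--Sherman inequality of statistical mechanics; see \citealp{EMN76}.) Their exponential proof is a separate argument that counts the zeros of successive derivatives. We know of no other published proof of the two theorems.
\medskip

\noindent\textbf{Contributions.}
We derive both theorems from concavity in the variable $u=(\theta-\theta_0)^2$. In this variable, the optimal parabola in \eqref{eq:def} becomes a tangent line, and its two contact points $\theta=0$ and $\theta=2\theta_0$ become a single point. For both laws, the concavity comes from the same function, $\sinh(r\sqrt u)/\sqrt u$. The proof needs no third derivative and no counting of zeros. Apart from calculus it uses only Euler's product, which can itself be replaced by one power series expansion.

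The theorems are those of \citet{BMA}, and the ingredients also have precedents; our contribution is the proof obtained by combining them. Taking a tangent in the squared variable is the device that \citet{JJ00} apply to $\ln\cosh$. \citet{New75} deduces strict sub-Gaussianity from product formulas, and \citet[Proposition~2.5 and Section~4]{BCG23} use the resulting concavity of $K_X(\sqrt u)$, which is our case $\theta_0=0$. It is classical that tail integrals preserve log-concavity \citep[see][]{BB05}. Finally, the function $G$ in our Gaussian proof is a noncentral chi-square distribution function, viewed as a function of the noncentrality parameter. \citet{FR97} proved its log-concavity by total positivity; see also \citet{SBZ10} and \citet[Theorem~3]{Yu11}. None of these results is assumed below.
\medskip

\noindent\textbf{Outline.}
Section~\ref{sec:gauss} proves the Gaussian theorem from three short lemmas. Two of them give the exponential theorem in Section~\ref{sec:expo}. Section~\ref{sec:future} discusses the scope of the method, and the optional Appendix~\ref{app} shows how to avoid Euler's product.

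\section{Truncated normal random variables}\label{sec:gauss}

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Given $\mu\in\R$, $\sigma>0$ and $-\infty\leq a<b\leq+\infty$, set
\[
\alpha\coloneqq\frac{a-\mu}{\sigma},\qquad\beta\coloneqq\frac{b-\mu}{\sigma}.
\]

\begin{theorem}[\citealp{BMA}]\label{thm:gauss}
Let $X_\T$ be the truncation of $X\sim\mathcal N(\mu,\sigma^2)$ to $(a,b)$. Then
\[
\|X_\T\|_\vp^2=\sigma^2\times
\begin{dcases}
1-\frac{2\,(\phi(\alpha)-\phi(\beta))}{(\alpha+\beta)(\Phi(\beta)-\Phi(\alpha))}&\text{if $a,b$ are finite and $a+b\neq2\mu$},\\
1-\frac{2\beta\phi(\beta)}{2\Phi(\beta)-1}&\text{if $a,b$ are finite and $a+b=2\mu$},\\
1&\text{if $a$ or $b$ is infinite}.
\end{dcases}
\]
Moreover, $X_\T$ is strictly sub-Gaussian exactly when $(a,b)$ is symmetric about $\mu$, that is, when $a+b=2\mu$ or $(a,b)=\R$.
\end{theorem}

The variable $Y_\T\coloneqq(X_\T-\mu)/\sigma$ is a standard normal variable truncated to $(\alpha,\beta)$. Passing from $Y_\T$ to $X_\T$ multiplies both the variance and the optimal variance proxy by $\sigma^2$, so it suffices to treat $Y_\T$. Since $e^{\theta y}\phi(y)=e^{\theta^2/2}\phi(y-\theta)$, we have
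\begin{equation}\label{eq:cgf}
K_{Y_\T}(\theta)=\frac{\theta^2}{2}+\ln\frac{\Phi(\beta-\theta)-\Phi(\alpha-\theta)}{\Phi(\beta)-\Phi(\alpha)}.
\end{equation}
The first lemma reduces the problem to concavity, and the next two supply it.

\begin{lemma}\label{lem:tangent}
Let $Z$ be a random variable such that
\[
K_Z(\theta)=c_0+c_1\theta+L\big((\theta-\theta_0)^2\big)\qquad\text{for all }\theta\in\R,
\]
where $c_0,c_1,\theta_0\in\R$ and $L$ is a $C^2$ function on $[0,+\infty)$ with $L''<0$. Then $\|Z\|_\vp^2=2L'(\theta_0^2)$, and $Z$ is strictly sub-Gaussian if and only if $\theta_0=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Put $u=(\theta-\theta_0)^2$ and $u_0=\theta_0^2$, so that $u-u_0=\theta^2-2\theta_0\theta$. From $K_Z(0)=0$ and $K_Z'(0)=c_1-2\theta_0L'(u_0)$ we get
\[
K_Z(\theta)-\theta K_Z'(0)=L'(u_0)\,\theta^2+\big[L(u)-L(u_0)-L'(u_0)(u-u_0)\big].
\]
The bracket is nonpositive by concavity, so $2L'(u_0)$ is a variance proxy. Also,
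\[
\Var[Z]=K_Z''(0)=2L'(u_0)+4u_0L''(u_0).
\]
If $\theta_0=0$, the proxy equals the variance and is therefore optimal. If $\theta_0\neq0$, it is strictly larger than the variance, and it is optimal because the bracket vanishes at $\theta=2\theta_0\neq0$.
\end{proof}

For $r>0$, define the smooth positive function
\[
S_r(u)\coloneqq\frac{\sinh(r\sqrt u)}{\sqrt u}=\sum_{n\geq0}\frac{r^{2n+1}u^n}{(2n+1)!},\qquad u\geq0,
\]
with $S_r(0)=r$. Thus $\sinh(rt)=t\,S_r(t^2)$ for every real $t$.

\begin{lemma}\label{lem:sinh}
We have $(\ln S_r)''<0$ on $[0,+\infty)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sinh}]
Euler's product $\sinh x=x\prod_{k\geq1}\big(1+x^2/(k\pi)^2\big)$ gives
\[
\ln S_r(u)=\ln r+\sum_{k\geq1}\ln\Big(1+\frac{r^2u}{k^2\pi^2}\Big),
\qquad
(\ln S_r)''(u)=-\sum_{k\geq1}\frac{1}{(u+k^2\pi^2/r^2)^2}<0.
\]
Termwise differentiation is valid because both differentiated series converge uniformly for $u\geq0$.
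\end{proof}

\begin{lemma}\label{lem:tail}
Let $I$ be $[0,+\infty)$ or $\R$. Let $g$ be a positive, integrable $C^2$ function on $I$ that tends to $0$ at $+\infty$ and satisfies $(\ln g)''<0$. Then $G(u)\coloneqq\int_u^{+\infty}g(v)\,dv$ satisfies $(\ln G)''<0$ on $I$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Since $g'/g$ is strictly decreasing,
\[
-g(u)=\int_u^{+\infty}\frac{g'(v)}{g(v)}\,g(v)\,dv<\frac{g'(u)}{g(u)}\,G(u).
\]
Hence $(\ln G)''=-(g'G+g^2)/G^2<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We treat bounded and unbounded intervals in turn.
\smallskip

\noindent\textbf{Case of a bounded interval.}
Let $\theta_0=(\alpha+\beta)/2$ and $r=(\beta-\alpha)/2$. For $u\geq0$, put
\[
g(u)\coloneqq\phi(r)\,e^{-u/2}S_r(u),\qquad G(u)\coloneqq\int_u^{+\infty}g(v)\,dv.
\]
The function $g$ decays exponentially, and $(\ln g)''=(\ln S_r)''<0$ by Lemma~\ref{lem:sinh}. Hence $(\ln G)''<0$ by Lemma~\ref{lem:tail}. For every real $t$,
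\begin{equation}\label{eq:g}
\phi(t-r)-\phi(t+r)=2\phi(r)\,e^{-t^2/2}\sinh(rt)=2t\,g(t^2).
\end{equation}
It follows that
\begin{equation}\label{eq:G}
\Phi(r-t)-\Phi(-r-t)=G(t^2),
\end{equation}
because the two sides have the same derivative by \eqref{eq:g}, and both tend to $0$ as $t\to+\infty$.

For $t=\theta-\theta_0$, the left side of \eqref{eq:G} is $\Phi(\beta-\theta)-\Phi(\alpha-\theta)$, and $\theta^2/2-t^2/2$ is affine in $\theta$. So \eqref{eq:cgf} has the form required by Lemma~\ref{lem:tangent}, with $L(u)=u/2+\ln G(u)$. Therefore $Y_\T$ is strictly sub-Gaussian if and only if $\alpha+\beta=0$, and
\[
\|Y_\T\|_\vp^2=1-\frac{2g(\theta_0^2)}{G(\theta_0^2)}=1-\frac{2g(\theta_0^2)}{\Phi(\beta)-\Phi(\alpha)},
\]
where the last step is \eqref{eq:G} at $t=-\theta_0$. If $\theta_0\neq0$, then \eqref{eq:g} at $t=\theta_0$ gives $g(\theta_0^2)=(\phi(\alpha)-\phi(\beta))/(\alpha+\beta)$. If $\theta_0=0$, then $g(0)=\beta\phi(\beta)$ and $\Phi(\alpha)=1-\Phi(\beta)$. This proves the first two formulas.
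\smallskip

\noindent\textbf{Case of an unbounded interval.}
If $(\alpha,\beta)=\R$, then $K_{Y_\T}(\theta)=\theta^2/2$, so the variance and the optimal variance proxy both equal $1$. Otherwise, replacing $Y_\T$ by $-Y_\T$ if necessary, assume that $\alpha=-\infty$ and that $\beta$ is finite. Lemma~\ref{lem:tail} applies to $\Phi(\beta-\theta)=\int_\theta^{+\infty}\phi(\beta-v)\,dv$, so \eqref{eq:cgf} gives $K_{Y_\T}''<1$ on $\R$. Thus $\Var[Y_\T]<1$, and $1$ is a variance proxy by Taylor's formula. As $\theta\to-\infty$, we have $\Phi(\beta-\theta)\to1$ and hence $K_{Y_\T}(\theta)/\theta^2\to1/2$, so \eqref{eq:def} fails for every $s^2<1$. Therefore $\|Y_\T\|_\vp^2=1>\Var[Y_\T]$.
\end{proof}

\section{Truncated exponential random variables}\label{sec:expo}

Now let $X$ be exponential with rate $\lambda>0$. Its truncation to $(a,b)\subset(0,+\infty)$ has density proportional to $e^{-\lambda x}$ on $(a,b)$. If $b=+\infty$, then $\E[e^{\lambda X_\T}]=+\infty$ and $X_\T$ is not sub-Gaussian, so only bounded intervals need to be considered.

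\begin{theorem}[\citealp{BMA}]\label{thm:expo}
Let $X_\T$ be the truncation of $X\sim\mathrm{Exp}(\lambda)$ to $(a,b)$, where $0\leq a<b<+\infty$. Then
\[
\|X_\T\|_\vp^2=\frac{(b-a)(e^{\lambda b}+e^{\lambda a})}{2\lambda\,(e^{\lambda b}-e^{\lambda a})}-\frac1{\lambda^2},
\]
and $X_\T$ is not strictly sub-Gaussian.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:expo}]
Let $m=(a+b)/2$ and $r=(b-a)/2$. For every real $t$ we have $\int_a^be^{tx}\,dx=2e^{mt}S_r(t^2)$. Taking $t=\theta-\lambda$ and $t=-\lambda$ gives
\[
K_{X_\T}(\theta)=-\ln S_r(\lambda^2)+m\theta+\ln S_r\big((\theta-\lambda)^2\big).
\]
By Lemma~\ref{lem:sinh}, we may apply Lemma~\ref{lem:tangent} with $L=\ln S_r$ and $\theta_0=\lambda\neq0$. Hence $X_\T$ is not strictly sub-Gaussian, and
\[
\|X_\T\|_\vp^2=2(\ln S_r)'(\lambda^2)=\frac{r\coth(r\lambda)}{\lambda}-\frac1{\lambda^2}.
\]
This is the stated formula, since $\coth(r\lambda)=(e^{\lambda b}+e^{\lambda a})/(e^{\lambda b}-e^{\lambda a})$.
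\end{proof}

\section{Future research directions}\label{sec:future}

The hypothesis of Lemma~\ref{lem:tangent} forces the law of $Z$ to become symmetric after reweighting by $e^{\theta_0z}$. On a bounded interval, this reweighting turns a truncated Gaussian law into a symmetrically truncated one, and a truncated exponential law into a uniform one. An asymmetric beta law has no such reweighting, and it would be interesting to know whether another change of variable can shorten its analysis.

\citet{BMA} also ask about multivariate truncations. A natural first case for the present method is an isotropic Gaussian vector truncated to an off-center ball. Its cumulant generating function is again an affine term plus a function of $|\theta-\theta_0|^2$.

\appendix
\section{Proof of Lemma~\ref{lem:sinh} without Euler's product}\label{app}

For $u>0$, put $x=r\sqrt u$. Then $(\ln S_r)'(u)=(x\coth x-1)/(2u)$, and a second differentiation gives
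\[
-4u^2\sinh^2(x)\,(\ln S_r)''(u)=\frac x2\sinh(2x)+x^2+1-\cosh(2x)=\sum_{n\geq3}\frac{n-2}{2}\,\frac{(2x)^{2n}}{(2n)!}>0.
\]
The series starts with $2x^6/45$, so letting $u\to0$ also gives $(\ln S_r)''(0)=-r^4/90<0$. \qed

\begin{thebibliography}{99}

\bibitem[Arbel et~al.(2020)]{AMN20}
Arbel, J., Marchal, O., and Nguyen, H.~D. (2020). On strict sub-Gaussianity, optimal proxy variance and symmetry for bounded random variables. \emph{ESAIM: Probability and Statistics}, 24:39--55.

\bibitem[Atouani et~al.(2025)]{AMA25}
Atouani, S., Marchal, O., and Arbel, J. (2025). Optimal sub-Gaussian variance proxy for 3-mass distributions. arXiv:2510.06132.

\bibitem[Bagnoli and Bergstrom(2005)]{BB05}
Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. \emph{Economic Theory}, 26:445--469.

\bibitem[Barreto et~al.(2024)]{BMA}
Barreto, M., Marchal, O., and Arbel, J. (2024). Optimal sub-Gaussian variance proxy for truncated Gaussian and exponential random variables. arXiv:2403.08628. Journal version in \emph{Statistics and Probability Letters}.

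\bibitem[Berend and Kontorovich(2013)]{BK13}
Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. \emph{Electronic Communications in Probability}, 18(3):1--7.

\bibitem[Bobkov et~al.(2023)]{BCG23}
Bobkov, S.~G., Chistyakov, G.~P., and G\"otze, F. (2023). Strictly subgaussian probability distributions. arXiv:2308.01749.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Buldygin and Kozachenko(1980)]{BK80}
Buldygin, V.~V. and Kozachenko, Yu.~V. (1980). Sub-Gaussian random variables. \emph{Ukrainian Mathematical Journal}, 32:483--489.

\bibitem[Ellis et~al.(1976)]{EMN76}
Ellis, R.~S., Monroe, J.~L., and Newman, C.~M. (1976). The GHS and other correlation inequalities for a class of even ferromagnets. \emph{Communications in Mathematical Physics}, 46:167--182.

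\bibitem[Finner and Roters(1997)]{FR97}
Finner, H. and Roters, M. (1997). Log-concavity and inequalities for chi-square, F and beta distributions with applications in multiple comparisons. \emph{Statistica Sinica}, 7:771--787.

\bibitem[Jaakkola and Jordan(2000)]{JJ00}
Jaakkola, T.~S. and Jordan, M.~I. (2000). Bayesian parameter estimation via variational methods. \emph{Statistics and Computing}, 10:25--37.

\bibitem[Kearns and Saul(1998)]{KS98}
Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In \emph{Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence}, pages 311--319.

\bibitem[Marchal and Arbel(2017)]{MA17}
Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electronic Communications in Probability}, 22(54):1--14.

\bibitem[Newman(1975)]{New75}
Newman, C.~M. (1975). Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Communications in Mathematical Physics}, 41:1--9.

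\bibitem[Sun et~al.(2010)]{SBZ10}
Sun, Y., Baricz, \'A., and Zhou, S. (2010). On the monotonicity, log-concavity, and tight bounds of the generalized Marcum and Nuttall $Q$-functions. \emph{IEEE Transactions on Information Theory}, 56(3):1166--1186.

\bibitem[Yu(2011)]{Yu11}
Yu, Y. (2011). On log-concavity of the generalized Marcum Q function. arXiv:1105.5762.

\end{thebibliography}

\end{document}
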